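# A Short Proof of Uniform Hyper-Efficiency for a Class of Circular Location Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Nordman, Vardeman, and Bingham (2009) studied iid sampling from a circular density proportional to the power $-\alpha$ of the distance from an unknown direction, with $0<\alpha<1$ known. We give 1) a short proof of their limit theorem for the log-likelihood, using only the strong law of large numbers and dominated convergence for a series, and 2) a deduction from the same argument that, under the uniform prior, the posterior concentrates at exactly the rate $n^{-1/(1-\alpha)}$, uniformly in the direction.

## 1 Introduction

The location of a smooth density is typically estimable at rate $n^{-1/2}$, and that of a density with a jump at rate $n^{-1}$. An unbounded density can be located faster still. For a singularity of the form $|x|^{-\alpha}$ on the line, $0<\alpha<1$, Bayes estimators have rate $n^{-1/(1-\alpha)}$. See Ibragimov and Khas'minskii (1976), Chapter 6 of Ibragimov and Khas'minskii (1981), and, for Poisson observations, Dachian (2006). Nordman, Vardeman, and Bingham (2009), hereafter NVB, exhibited the phenomenon in a simple circular model. Their main result says that log-likelihood differences have a non-degenerate limit at this scale and vanish at smaller ones. Both NVB and Dachian obtain their limits by analyzing characteristic functions.

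Here we prove the NVB result in full by sorting the sample according to distance from the singularity. On a suitable probability space, the $i$th observation then contributes $O(i^{-1/(1-\alpha)})$ to the log-likelihood difference. This bound is summable, so the limit can be taken term by term. We also prove the posterior rate that NVB announced and supported by their proposition and by simulation.

Neither the rate nor the sorting device is new. LePage, Woodroofe, and Zinn (1981) represented order statistics by sums of exponential variables to prove convergence to stable laws, and we borrow their method. Janssen and Reiss (1988) used the same representation for location models with a one-sided power singularity. What we offer is the short argument to which it leads in the circular problem.

## 2 The Circular Model and a Representation of the Sorted Sample

Fix $0<\alpha<1$ and put
$$r=\frac1{1-\alpha}>1 .$$
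Let $d(x,y)=\min_{k\in\mathbb Z}|x-y-2\pi k|$ denote distance along the circle. The NVB densities are
$$f(x|\mu,\alpha)=\frac{C(\alpha)}{d(x,\mu)^{\alpha}},\quad -\pi\le x<\pi,\qquad C(\alpha)=\frac{1-\alpha}{2\pi^{1-\alpha}},$$
where $\mu$ is read modulo $2\pi$. For an iid sample $X_1,\dots,X_n$, write $L_n(\mu)=\prod_{i=1}^nf(X_i|\mu,\alpha)$ and $l_n=\ln L_n$. Then
$$l_n(0)-l_n(\delta)=\alpha\sum_{i=1}^n\ln\frac{d(X_i,\delta)}{|X_i|}. \tag{1}$$

When $\mu=0$, an observation is symmetric about zero and
$$P_0(|X_1|\le x)=(x/\pi)^{1/r},\quad 0\le x\le\pi. \tag{2}$$
It is therefore distributed as $\pi SU^r$, where $U$ is uniform on $(0,1)$ and $S=\pm1$ is an independent fair sign.

Let $\Gamma_1<\Gamma_2<\cdots$ be the partial sums of iid standard exponential variables. The density of $(\Gamma_1,\dots,\Gamma_{n+1})$ is $e^{-g_{n+1}}$ on $0<g_1<\dots<g_{n+1}$, which is constant in the first $n$ coordinates. This gives the familiar fact that $(\Gamma_i/\Gamma_{n+1})_{i\le n}$ is distributed as a sorted uniform sample. Take iid fair signs $S_1,S_2,\dots$, independent of the $\Gamma_i$, and set
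$$T_i=\pi S_i\Gamma_i^{\,r},\qquad X_{ni}=T_i/\Gamma_{n+1}^{\,r},\quad 1\le i\le n. \tag{3}$$
For each $n$, the vector $(X_{ni})_{i\le n}$ is distributed as a sample from $f(x|0,\alpha)$ sorted by absolute value. Sorting does not change a likelihood, so we may compute the distribution of $l_n(\cdot)$ from (3).

## 3 Convergence of the Log-Likelihood

By (3), the observations nearest zero are approximately $T_1/n^r,T_2/n^r,\dots$. The natural candidate for the limit of (1) at $\delta=u/n^r$ is thus
$$W(u)=\alpha\sum_{i=1}^\infty\ln\left|1-\frac u{T_i}\right| .$$
The following is Proposition 1 of NVB, with their limit $G_c$ identified as the distribution of $W(c)$.

**Proposition 1** *Under iid sampling from $f(x|0,\alpha)$, for every $c\ne0$,*
$$l_n(0)-l_n(c/n^{r})\xrightarrow{D}W(c),$$
*and $W(c)$ is almost surely finite and non-degenerate. For every $p>r$,*
$$l_n(0)-l_n(c/n^{p})\xrightarrow{P}0 .$$

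**Proof.** Use the samples (3), and fix an outcome for which $\Gamma_n/n\to1$. By the strong law, almost every outcome qualifies. We show that
$$l_n(0)-l_n(\delta_n)\to W(u)\in\mathbb R\quad\text{whenever}\quad n^r\delta_n\to u\in\mathbb R\setminus\{T_1,T_2,\dots\}. \tag{4}$$

Put $u_n=\Gamma_{n+1}^{\,r}\delta_n$, so that $u_n\to u$, and let $R_{ni}=d(X_{ni},\delta_n)/|X_{ni}|$ be the $i$th ratio in (1). For fixed $i$, both $X_{ni}$ and $\delta_n$ tend to zero, so their circular distance is eventually their ordinary distance. Hence
$$R_{ni}\to|1-u/T_i|>0 .$$
For all $i\le n$, the triangle inequality for $d$ gives
$$|R_{ni}-1|\le\frac{|\delta_n|}{|X_{ni}|}=\frac{|u_n|}{\pi\Gamma_i^{\,r}}\le\frac B{i^r}, \tag{5}$$
with $B<\infty$ free of $n$ and $i$, because the sequences $u_n$ and $i/\Gamma_i$ are bounded. Since $|\ln y|\le2|y-1|$ for $y\ge1/2$, we have $|\ln R_{ni}|\le2B/i^r$ except for the finitely many $i$ with $i^r<2B$. As $r>1$, dominated convergence for series (with zero terms for $i>n$) yields (4).

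Almost surely no $T_i$ equals $c$ or $0$. So in (4), the choice $\delta_n=c/n^r$ gives the limit $W(c)$, and $\delta_n=c/n^p$ gives the limit $W(0)=0$. These almost sure limits for the samples (3) are limits in distribution for the original sample. The second, being constant, is also a limit in probability.

Finally, $|1-y|\ne|1+y|$ for $y\neq0$. Given all the variables other than $S_1$, the sum $W(c)$ therefore takes two different values with probability $1/2$ each, and so is non-degenerate. ■

## 4 Concentration of the Posterior

Proposition 1 compares the posterior density at two points, which does not by itself locate the posterior mass. But (4) holds for all $u$ outside a countable set simultaneously, so it can be integrated. We combine this with two standard tools. One is a Hellinger affinity bound of the kind used by Ibragimov and Khas'minskii (compare Lemma 7 of Dachian, 2006). The other is the device, going back to Doob (1949), of drawing the true parameter from the prior. See Ritov, Bickel, Gamst, and Kleijn (2014) for a version of Doob's theorem with rates.

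Under the uniform prior, the posterior $\Pi_n$ has density $q_n(\nu)=L_n(\nu)/m_n$, where $m_n=\int_{-\pi}^{\pi}L_n(\nu)\,d\nu$. Almost surely $0<m_n<\infty$, since the observations are distinct and $\alpha<1$.

**Proposition 2** *Under iid sampling from $f(x|\mu,\alpha)$ and the uniform prior,*
$$\lim_{M\to\infty}\ \sup_{n\ge1}\ \sup_{\mu}\ E_\mu\,\Pi_n\big\{\nu:\ n^rd(\nu,\mu)\notin[1/M,\,M]\big\}=0 .$$

**Proof.** For the samples (3), Fatou's lemma and (4) give, almost surely,
$$\liminf_{n}\frac{n^r}{q_n(0)}=\liminf_n\int_{|u|<\pi n^r}e^{\,l_n(u/n^r)-l_n(0)}\,du\ \ge\int_{\mathbb R}e^{-W(u)}\,du>0 .$$
Thus $\sup_nq_n(0)/n^r<\infty$ almost surely for these samples, and consequently
$$\varepsilon(K)\equiv\sup_nP_0\big(q_n(0)>Kn^r\big)\to0\quad\text{as }K\to\infty. \tag{6}$$

Next write $f_\delta=f(\cdot|\delta,\alpha)$, with $|\delta|\le\pi$. If $|x|<|\delta|/3$, then $d(x,\delta)\ge2|x|$, and so $f_\delta(x)\le2^{-\alpha}f_0(x)$. By (2),
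$$1-\int\sqrt{f_0f_\delta}=\frac12\int\big(\sqrt{f_0}-\sqrt{f_\delta}\big)^2\ge\frac12\big(1-2^{-\alpha/2}\big)^2\Big(\frac{|\delta|}{3\pi}\Big)^{1/r}\equiv b|\delta|^{1/r},$$
where $b>0$. Independence and rotation invariance then give
$$\int\sqrt{L_n(\mu)L_n(\nu)}\;dx_1\cdots dx_n\le\exp\{-bn\,d(\mu,\nu)^{1/r}\}. \tag{7}$$

Now draw $\Theta$ from the prior, the data from $f(x|\Theta,\alpha)$, and $\Theta'$ from the resulting posterior. Put $\Delta=n^rd(\Theta,\Theta')$. By rotation invariance, the expectation in the proposition is the same for all $\mu$, so it equals $P(\Delta\notin[1/M,M])$. The joint density of $(\Theta,\Theta')$ and the data is
$$\frac{L_n(\mu)L_n(\nu)}{2\pi m_n}=\frac1{2\pi}\sqrt{q_n(\mu)q_n(\nu)}\,\sqrt{L_n(\mu)L_n(\nu)}. \tag{8}$$
This is symmetric in $\mu$ and $\nu$. Hence $q_n(\Theta')$ has the same distribution as $q_n(\Theta)$, which by rotation invariance is that of $q_n(0)$ under $P_0$. The event
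$$A=\{q_n(\Theta)\le Kn^r,\ q_n(\Theta')\le Kn^r\}$$
therefore fails with probability at most $2\varepsilon(K)$.

Given $\Theta$ and the data, $\Theta'$ has density $q_n$, and $\Delta<1/M$ confines it to an arc of length at most $2/(Mn^r)$. So $P(A,\ \Delta<1/M)\le2K/M$. Also, by (7) and (8),
$$P(A,\ \Delta>M)\le Kn^r\int_{|\delta|>M/n^r}e^{-bn|\delta|^{1/r}}d\delta=K\int_{|u|>M}e^{-b|u|^{1/r}}du .$$
Altogether,
$$P(\Delta\notin[1/M,M])\le2\varepsilon(K)+\frac{2K}M+K\int_{|u|>M}e^{-b|u|^{1/r}}du .$$
The right side does not involve $n$. Let $M\to\infty$, and then let $K\to\infty$ using (6). ■

For any $p>1$, the choice $\alpha=1-1/p$ thus gives a posterior that is consistent at rate $n^{-p}$ uniformly in $\mu$, as asserted in the abstract of NVB. Proposition 2 shows also that this posterior has no faster rate.

## 5 Conclusion

It is useful to set the proof of Proposition 1 beside the earlier ones. NVB express a characteristic function through two complex improper integrals and a remainder caused by wrapping around the circle. They estimate each piece, take an $n$th power, and verify that the limit is a characteristic function. Dachian (2006), following the method of Ibragimov and Khas'minskii for a wider class of singularities, estimates a characteristic function over three regions and matches the result to a compensated Poisson integral. In Section 3, the single inequality (5) does the work of such estimates, controlling both the distant observations and the wrapping. The two assertions of the proposition are the cases $u=c$ and $u=0$ of one limit. Non-degeneracy, which NVB leave implicit, comes from changing one sign.

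Our argument uses the exact power form (2), and we do not claim the generality of the Ibragimov–Khas'minskii theory. Within the NVB class, however, it shows where hyper-efficiency comes from. The condition $r>1$ that makes the rate better than $n^{-1}$ is also the condition that makes $\sum i^{-r}$ converge. To any prescribed accuracy, a local log-likelihood difference is then determined with high probability by a fixed number of observations nearest the singularity.
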